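# Learning against other learners: targeted optimality and Raiffa's bargaining solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted optimality asks a learning algorithm to approach a best response against every opponent in a target class. It leaves open what happens when the opponent is a different algorithm held to the same standard. We analyze this game between algorithms for two-player repeated games with known payoffs, observed actions and average reward. Each player must, with high probability, keep its regret within a known and sufficiently large allowance, and all results hold up to an arbitrarily small error.

Raiffa's bargaining solution with threats is an equilibrium payoff for all forgiving target classes that contain the reactive strategies of long enough memory. Adding one finite automaton to each class makes it the only equilibrium payoff: each player then has a safe learner that secures its Raiffa payoff against every learner. The exception is a corner case in which one player secures its largest possible payoff. For the bounded-memory class itself, outside a tie case, we determine exactly what one learner can secure against all others and which payoffs arise in equilibrium.

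## 1 Introduction

Several criteria have been proposed for learning in the presence of other agents. The best known set is due to Powers and Shoham [2005a], and can be summarized as follows.

**Targeted Optimality:** *The algorithm nearly earns the best-response value against each opponent in a designated class.*

**Compatibility:** *Two copies of the algorithm nearly earn the payoffs of a Pareto-undominated equilibrium.*

**Safety:** *The algorithm nearly earns its security value against anyone.*

In [Powers and Shoham, 2005b] the designated class consists of opponents with bounded memory, a line continued in [Chakraborty and Stone, 2010]. The stated motivation is that other agents learn too. Yet against a *different* algorithm meeting these same criteria, the criteria promise only the security value. The Manipulator algorithm of Powers and Shoham tries for more by teaching for a while before it starts to learn. This raises the questions of how much teaching can secure, and of which algorithm to choose if the opponent is also choosing among learners.

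Consider the Prisoner's Dilemma in which mutual cooperation pays 3, mutual defection pays 1, and a lone defector receives 4 while its victim receives 0. A stubborn bounded-memory teacher can leave an accurate learner barely more than 1 and keep almost 11/3. A learner cannot be so stubborn, because the other player might be a teacher too. Holding out costs regret, and targeted optimality limits regret. Two learners are therefore in a war of attrition, which they pay for out of their regret allowances.

We prove three results about this contest, for target classes that are *forgiving* in the sense of Section 3.

1. After one finite automaton is added to each target class, the game between algorithms has a value, much as a zero-sum game does. Outside a corner case, each player can guarantee its part of Raiffa's [1953] solution against every learner. Every equilibrium is then Pareto efficient, although efficiency was never required. The optimal algorithm meets all three criteria (Theorem 1).
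2. No other outcome can be singled out in this way. Raiffa's solution is an equilibrium payoff for *all* classes containing the reactive strategies of long enough memory, and no learner can guarantee more (Theorem 2).
3. For the bounded-memory class alone, the guarantee can be much smaller. Outside a tie case we compute it exactly, and we show that the equilibrium payoffs are the feasible payoffs above it (Theorem 3).

Figure 1 illustrates the results. Notice that the player who is required to learn faster does worse.

| Ratio of allowances | Raiffa solution | Guarantees with bounded-memory targets only |
|---|---|---|
| 1 : 1 | 3, 3 | 1, 1 |
| 3 : 2 | 35/11, 27/11 | 3, 1 |
| 3 : 1 | 17/5, 9/5 | 10/3, 1 |

Figure 1: The game between learners in the Prisoner's Dilemma.

The closest algorithm is LAFF [DiGiovanni and Tewari, 2022], which switches between leading and following. Its fair payoff is selected by the designer, and it deliberately refuses to best respond to exploitative opponents. Our learners must best respond to every target, and the division of the surplus is a conclusion. Other work lets an unconstrained player confront a learner, or deviate from a pair of learners [Brafman and Tennenholtz, 2004; Deng *et al.*, 2019; Brown *et al.*, 2023]. That relative learning speed can decide who leads was shown for strategic classification in [Zrnic *et al.*, 2021], and [Xu *et al.*, 2026] compare algorithms with different regret guarantees in play against each other.

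Our argument also owes much to reputational bargaining [Abreu and Gul, 2000; Wolitzky, 2012]. With binding contracts and a prior over behavioral types, [Abreu and Pearce, 2007] obtain the Nash bargaining solution with threats. That prediction can be lost when types are hard to tell apart [Wolitzky, 2011]. Theorems 1 and 3 display a similar contrast, with neither priors nor contracts and with a different solution.

## 2 Environment

Two players repeat a known finite game and observe each other's actions. Each has at least two actions, and the payoffs $u_i$ lie in $[0,1]$. We write $j$ for the opponent of $i$. Let $F$ be the convex hull of the payoff pairs, $m_i$ the largest payoff of player $i$, and $v_i$ its security value. To *minimax* a player is to play a mixed action that holds it to its security value. Define
$$f_i(\theta)=\max\{u_i: u\in F,\ u_j\ge\theta\},$$
with $\max\emptyset=-\infty$. By compactness, $f_i(\theta-\xi)\to f_i(\theta)$ as $\xi\downarrow0$.

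**Learners.** Player $i$ has a target class $\mathcal T_i$ of opposing strategies. Let $V_i(\tau)$ be its best long-run expected average payoff against $\tau$. An unmarked $\sum$ always runs over the first $t$ rounds. A strategy is a *learner* if, against each $\tau\in\mathcal T_i$, with probability at least $1-\delta$,
$$\sum\big(V_i(\tau)-u_i\big)\le R+\epsilon t\qquad\text{for all }t.$$
We call $R+\epsilon t$ the *allowance*. Thus the average payoff is within $2\epsilon$ of optimal after a training period of $R/\epsilon$ rounds. A strategy is *safe* if the same statement holds against every opponent with $v_i$ in place of $V_i(\tau)$. Unequal allowances $r_i(R+\epsilon t)$ reduce to this case by dividing $u_i$ by $r_i$ and rescaling both payoffs by a common factor.

Let $U_i^-$ and $U_i^+$ be the expected lower and upper limits of $i$'s average payoff. A learner of player $i$ *guarantees* $g$ if $U_i^-\ge g$ against every learner. It *holds $j$ to* $g$ if $U_j^+\le g$ for every learner of $j$. A pair of learners is an *$\alpha$-equilibrium* if neither player has another learner whose $U_i^+$ exceeds its present $U_i^-$ by more than $\alpha$.

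**Raiffa's solution.** Let $\kappa_i$ be the value for $i$ of the zero-sum game with payoff $u_i-u_j$, so that $\kappa_1=-\kappa_2$. An optimal mixed action $x_i$ in that game is $i$'s *threat*. Let $B$ be the highest point with $B_1-B_2=\kappa_1$ that is coordinatewise at most some point of $F$. Put $u_i^*=f_i(B_j)$. We call $u^*$ the Raiffa solution [Raiffa, 1953; Kalai and Rosenthal, 1978]. We need three elementary facts.

- *$u^*\ge B$ is a Pareto efficient point of $F$, and $u^*=B$ unless $B_i=m_i$ for some $i$.* The maximizers defining $u_1^*$ and $u^*_2$ are both at least $B$. Their midpoint cannot exceed $B$ in both coordinates, so, say, $u_2^*=B_2$. The first maximizer is then $u^*$, and every feasible point that is at least $B$ is at most $u^*$. If $u_1^*>B_1$ and $B_2<m_2$, mixing $u^*$ with 2's best outcome would exceed $B$ in both coordinates. We call $u^*\ne B$ the *corner case*.
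- *$B_i\ge v_i$.* Maximin play against $j$'s threat gives $u_i\ge v_i$ and $u_j\ge v_i-\kappa_i$.
- *$u_j(x_i,b)\le B_j$ for every action $b$.* This holds because $u_i(x_i,b)\ge u_j(x_i,b)+\kappa_i$.

**Order of constants.** Each theorem fixes the game and an accuracy $\alpha>0$. It then holds for all sufficiently small $\epsilon,\delta>0$, all sufficiently large $k$ (where a memory length occurs), all target classes of the stated kind, and all sufficiently large $R$, in that order.

After $\epsilon$ and $\delta$ we choose a small $\Delta>0$ with $f_j(B_i-\Delta)\le u_j^*+\epsilon/4$ for both players. Next, and before $k$, we choose $\eta>0$ much smaller than $\Delta\epsilon\delta$. The letter $C$ denotes constants depending only on the game. The letter $K$ denotes constants depending on neither $R$ nor the actual opponent. We write $X_t\lesssim Y_t$ if $X_t\le Y_t+C\eta t+K$ for all $t$. The abbreviation "w.h.p." means with probability at least $1-C\eta$.

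We use Hoeffding's [1963] inequality in the following form. If $|X_s|\le c$ and $E[X_s\mid\text{past}]\le0$, then
$$\Pr\Big(\exists t:\ \sum X_s>\eta t+K\Big)\le e^{-2\eta K/c^2}.\tag{H}$$
This is the maximal inequality for the supermartingale $\exp\big(2\eta c^{-2}\sum(X_s-\eta)\big)$.

## 3 Forgiving Opponents

Some restriction on the targets is needed, since one experiment can permanently alienate an opponent such as grim trigger. Divide time into blocks of $W$ rounds, and call a pure strategy for one block a *plan*. A class is *forgiving* if for every $\xi>0$ there is a $W$ such that, for each member $\tau$ and after every history ending at a block boundary:

- no plan has expected average payoff above $V_i(\tau)+\xi$ in the next block;
- some plan, depending only on $\tau$, has expected average payoff at least $V_i(\tau)-\xi$.

Multiples of a valid $W$ are valid, so finite unions of forgiving classes are forgiving. A single strategy that restarts at regular intervals is forgiving.

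Let $\mathcal M(k,\lambda)$, for $\lambda>0$, be the class of [Powers and Shoham, 2005b]. Its members condition on the last $k$ outcomes, starting from a default history. Each is either *reactive*, meaning that it looks only at the other player's actions, or gives every action probability at least $\lambda$.

This class is forgiving. Play against a member is a finite MDP in which any state can be reached from any other in expected time at most $D=k\lambda^{-k}$. In such an MDP the average-reward optimality equation has a solution of span at most $D$ [Bartlett and Tewari, 2009]. So no plan earns more than $WV_i(\tau)+D$ in expectation. Watching for $k$ rounds and then playing optimally earns at least $WV_i(\tau)-D-k$.

Our first lemma collects two standard tools. They combine play in blocks [de Farias and Megiddo, 2004; Arora *et al.*, 2012] with importance sampling and with optimism [Auer *et al.*, 2002].

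**Lemma 1** *Let $\mathcal T_i$ be forgiving and let $p>0$. There are constants $N$ and $K_0$ such that each claim below holds with probability at least $1-\eta$, after any history.*

*(a) Suppose that for $N$ rounds from a block boundary, $i$ gives each action a known probability of at least $p$. It can then compute $\hat V\le m_i$ with $|\hat V-V_i(\tau)|\le\eta$ if the opponent is $\tau\in\mathcal T_i$, and with $\hat V\le v_i+\eta$ if it was being minimaxed.*

*(b) There is a strategy, Learn, whose first $t$ rounds earn at least $(w-\eta)t-K_0$ for all $t$. Here $w=V_i(\tau)$ against $\tau\in\mathcal T_i$, and $w=v_i$ against an arbitrary opponent.*

*Proof.* Add the stationary minimax strategy to the class, and take $W$ for $\xi=\eta/3$.

(a) In each block, give a plan the score 0 if $i$'s actions disagreed with it. Otherwise give it the block's average payoff divided by the product of the probabilities of $i$'s actions. Scores lie in $[0,p^{-W}]$, and the conditional mean of a score is the plan's expected average payoff in that block. There are finitely many plans. By (H), after enough blocks all average scores are within $\eta/3$ of their average conditional means, with probability $1-\eta$. Let $\hat V$ be the largest average score, truncated at $m_i$.

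(b) Wait for a block boundary. Treat the plans, together with $W$ rounds of maximin play, as arms. If an arm has been used $n$ times and its block averages sum to $S$, give it the index $(S+\Lambda)/n$, which is infinite for $n=0$. Always use an arm of largest index.

One arm has conditional mean at least $w-\eta/3$ in every block. For large $\Lambda$, (H) shows that its index stays at least $w-\eta$ with probability $1-\eta$. On that event an arm is used only when its index is at least $w-\eta$. Hence every arm always has $S\ge(w-\eta)n-\Lambda-1$. Now sum over the arms. ∎

We use one $N$ for both players, a multiple of both block lengths. To run Learn *under the monitor* is to stop it once its first $t$ rounds have earned less than $(\hat V-2\eta)t-K_0$. Against a target, w.h.p. the monitor never trips.

We next describe how long a learner can hold out for a payoff $\theta\le2$. Player $i$ *concedes at level $\theta$* by switching permanently to Learn as soon as
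$$\sum(\theta-u_i)>(1-\Delta/2)(R+\epsilon t).$$

**Lemma 2** *(a) Suppose $i$ plays any strategy until it concedes at level $\theta$. Against each target with $V_i(\tau)\le\theta+3\eta$, w.h.p. its regret stays within the allowance. If $\theta\ge v_i$, it is safe.*

*(b) Suppose $i$ is playing $P\in\mathcal T_j$ with $V_j(P)\ge w-C\eta$, and $j$ is a learner. Except with probability $\delta$, player $i$ does not concede as long as*
$$\sum(\theta-u_i)\lesssim(1-\Delta)\sum(w-u_j).\tag{1}$$

*Proof.* In (a), the concession rule and Lemma 1(b) show that the regret, or the shortfall from $v_i$, is $\lesssim(1-\Delta/2)(R+\epsilon t)$. In (b), couple the play with the one in which $i$ follows $P$ forever. Then $j$'s regret bound makes the right side of (1) $\lesssim(1-\Delta)(R+\epsilon t)$. Both claims follow because $C\eta t+K<\frac\Delta2(R+\epsilon t)$. ∎

The threat is what makes (1) attainable. It ties the two payoffs by a linear inequality, in the spirit of [Press and Dyson, 2012]. If $w\le1$ and $\theta-w\le\kappa_i-\Delta$, then for every action $b$,
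$$\theta-u_i(x_i,b)\ \le\ w-u_j(x_i,b)-\Delta\ \le\ (1-\Delta)\big(w-u_j(x_i,b)\big).\tag{2}$$

## 4 A Negotiating Algorithm

Lemma 2(b) helps a player only while it behaves like one of the opponent's targets. This creates a difficulty. The opponent can pose as a generous target, which a learner is obliged to exploit. In doing so the learner may leave the opponent's target class, and the opponent is then free to withdraw its generosity. We therefore look for a single automaton that both holds out and exploits generosity, so that neither activity takes it out of character. The two players' automata must also be nearly best responses to each other.

For player $i$ let
$$\theta=\max\{B_i-\Delta,\ v_i\},\qquad w=f_j(\theta),$$
and choose $z\in F$ with $z_i\ge\theta$ and $z_j=w$. Note that $u_j^*\le w\le u_j^*+\epsilon/4$. A *cycle for* a point of $F$ is a periodic sequence of outcomes whose mean payoff is within $\eta$ of that point in each coordinate. Both players use the same cycle for $u^*$.

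```
Automaton Q_i: restart every E rounds, whatever the stage.
  1. For 2N rounds:
       player 1 plays uniformly for N rounds, then minimaxes;
       player 2 minimaxes for N rounds, then plays uniformly.
     Compute V̂ from the uniform rounds.
  2. If V̂ > θ + 2η, run Learn until the monitor trips.
  3. Follow the cycle for u* until the opponent departs from it.
  4. Follow the cycle for z until the opponent departs from it.
  5. Play the threat x_i.

Negotiator: play Q_i, and concede at level θ.
```

Figure 2: The Negotiator algorithm.

In Figure 2, the estimate and Learn are those for the original class $\mathcal T_i$. The epoch length $E$ is a large multiple of $N$, common to both players. Since $Q_i$ remembers only the current epoch, it is a finite automaton with deterministic transitions and random outputs. It does not depend on $R$.

**Theorem 1** *Let $\mathcal T_1$ and $\mathcal T_2$ be forgiving, and give each player $i$ the forgiving target class $\mathcal T_i\cup\{Q_j\}$. Then:*

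*(a) Negotiator is a safe learner;*

*(b) Negotiator guarantees $B_i-\alpha$;*

*(c) the two Negotiators form an $\alpha$-equilibrium paying within $\alpha$ of $u^*$, and every $\alpha$-equilibrium pays each player at least $B_i-2\alpha$.*

*Outside the corner case, all $\alpha$-equilibrium payoffs therefore approach $u^*$ as $\alpha\to0$.*

*Proof.* We first establish three properties of the automata.

*The payoff inequality.* Consider one epoch of $Q_i$ against any opponent. For large $E$, stage 1 takes fewer than $\eta E$ rounds. If stage 2 lasts $n\ge\eta E$ rounds, the monitor ensures that $i$ averages at least $\theta-(K_0+1)/n$ in it. The average payoff pair lies in $F$. So for large $E$, player $i$ averages at least $\theta-\eta$ in this stage and $j$ averages at most $w+\eta$.

If stage 3 or 4 lasts at least $\eta E$ rounds, the same bounds hold for it with $2\eta$. This is because $u^*$ and $z$ both give $i$ at least $\theta$ and $j$ at most $w$. Stages shorter than $\eta E$ affect the totals by at most $C\eta E$.

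If $\theta=B_i-\Delta$, then $\theta-w\le\kappa_i-\Delta$, so (2) applies in stage 5. In that case the epoch total of $(\theta-u_i)-(1-\Delta)(w-u_j)$ has conditional mean at most $C\eta E$. Applying (H) across epochs, (1) holds w.h.p.

*The value of $Q_i$ to the opponent.* We claim that $|V_j(Q_i)-w|\le C\eta$. The upper bound follows from the stage bounds above and from $u_j(x_i,b)\le B_j\le w$. For the lower bound, $j$ minimaxes $i$ during $i$'s uniform rounds, so that stage 2 is skipped with probability $1-\eta$. It then departs from the first cycle at once and follows the second.

*Self-play.* When $Q_1$ meets $Q_2$, each is minimaxed during its uniform rounds. With probability at least $1-2\eta$, both skip stage 2 and follow the cycle for $u^*$ to the end of the epoch. By (H), w.h.p.
$$\sum(u_i^*-u_i)\lesssim0.\tag{3}$$

(a) Safety follows from Lemma 2(a), as does the regret bound for $\tau\in\mathcal T_i$ with $V_i(\tau)\le\theta+3\eta$.

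Suppose $\tau\in\mathcal T_i$ has $V_i(\tau)>\theta+3\eta$. By Lemma 1, in each epoch $Q_i$ enters stage 2, remains there and earns the payoff promised by Learn, with conditional probability at least $1-2\eta$. Its expected epoch average is thus at least $V_i(\tau)-C\eta$. By (H), w.h.p. its regret is $\lesssim0$, and it never concedes.

Against $Q_j$, (3) and $u_i^*\ge\theta$ show that w.h.p. there is no concession. Since $V_i(Q_j)\le u_i^*+\epsilon/4+C\eta$, the regret is $\lesssim\epsilon t/4$.

(b) If $\theta=B_i-\Delta$, then (1) and Lemma 2(b) show that against any learner, Negotiator concedes with probability at most $2\delta$. If it never concedes, its lower average payoff is at least $\theta-\epsilon$. If instead $\theta=v_i$, safety gives the same bound. Either way, the lower average payoff is at least $B_i-\Delta-\epsilon$ with probability $1-2\delta$.

(c) By (3), w.h.p. neither of two Negotiators concedes, and they earn at least $u^*-C\eta$. By the proof of (b), any learner of player $i$ facing Negotiator has $U_i^+\le f_i(B_j-\Delta-\epsilon)+2\delta\le u_i^*+\alpha/2$. Finally, in any $\alpha$-equilibrium either player could switch to Negotiator. ∎

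The point $u^*$ is efficient and individually rational, so by the folk theorem it is an undominated equilibrium payoff of the repeated game. By (3), Negotiator therefore also satisfies Compatibility.

## 5 A Teacher with a Password

One might suspect that other automata would let a designer select some other outcome. To show that they would not, we use a reactive variant of the Godfather strategy [Littman and Stone, 2001]. It offers a payoff pair $z$ to an opponent that recites a secret sequence, and it threatens otherwise. Long random sequences have been used against bounded players since [Neyman, 1985; Lehrer, 1988]. Here the secret will also distinguish learners from opponents whose memory is as long as the teacher's own.

Fix a cycle $(a_s,b_s)$ for $z$ of period $n\ge1/\eta$, where $a_s$ is $i$'s action. Let $L=2nk$ and $\ell=\lfloor\sqrt k\rfloor$. A *password* is an $L$-periodic sequence $p$ of actions of $j$. It has $p_s=b_s$ except when $n$ divides $s$. Within one period, these exceptional entries, the *marks*, are independent and uniform.

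A password is *good* if its $L$ segments of length $\ell$ are distinct. Take two starting points $s<s'\le s+L/2$, and reveal the marks from left to right. For the two segments to agree, each mark in the second must equal an earlier symbol. So a password is bad with probability at most $L^22^{-\lfloor\ell/n\rfloor}$, which is below $1/2$ for large $k$. We draw it conditionally on being good.

A round is *open at position $s$* if $j$'s previous $k$ actions were $p_{s-k},\dots,p_{s-1}$. Otherwise it is *closed*. The strategy $P(z)$ plays $a_s$ in a round open at position $s$, and plays $x_i$ in a closed round. In either case it plays uniformly instead with probability $\eta$. For each password this is a reactive strategy of memory $k$. Let $o_t$ count the open rounds among the first $t$.

**Lemma 3** *For large $k$:*

*(a) Against any opponent, w.h.p. the total payoffs are always within $C\eta t+K$ of those obtained by counting $z$ for each open round and $u(x_i,b)$ for each closed round in which $j$ plays $b$.*

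*(b) $z_j-C\eta\le V_j(P(z))\le\max\{z_j,B_j\}+C\eta$.*

*(c) There is a constant $K_1$ with the following property. If $j$ uses a memory-$k$ strategy fixed before the password is drawn, then w.h.p. $o_t\le3\eta t+K_1$ for all $t$. This remains true if $P(z)$ is resumed at a fixed later round and counting starts there.*

*Proof.* Because the password is good, a maximal run of open rounds passes through consecutive positions. Player $j$ follows $p$ in every round of the run but the last. The next $k-\ell$ rounds are closed, since their windows contain that mistake together with the $\ell$ correct actions before it. So at most $1+t/(k-\ell)$ runs begin by time $t$.

Without the uniform trembles, a run of length $h$ pays within $2\eta h+n+2$ of $hz$. This allows for the error of the cycle, an incomplete period, the marks and the last round. Taking $k-\ell\ge(n+2)/\eta$ and applying (H) to $i$'s randomization proves (a). The same estimate holds in expectation. It gives the upper bound in (b), and it gives the lower bound when $j$ recites $p$ forever.

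For (c), let $\tau$ be $j$'s strategy. Call a stretch of $k+2\ell$ rounds *correct* if $j$'s actions in it form a segment of $p$. Fix any history, number the next rounds $1,\dots,k+2\ell$, and consider the event that $j$ plays $p_{s+1},\dots,p_{s+k+2\ell}$.

On this event a round $r>\ell$ can be open only at position $s+r$. Once such a round is open, so are the later ones. Hence there is an $r_0\in\{\ell+1,\dots,k+1\}$, determined by $p$, $s$ and the history, with the following property. Up to trembles, $i$ plays $x_i$ for $\ell<r<r_0$ and $a_{s+r}$ for $r\ge r_0$. Given $s$ and $r_0$, these distributions do not involve the marks.

In the last $\ell$ rounds, $\tau$ remembers only rounds after round $\ell$. Dropping the factors for $j$'s earlier actions, the event has probability at most
$$q_{s,r_0}(p)=E\prod_{r=k+\ell+1}^{k+2\ell}\tau\big(p_{s+r}\mid\text{outcomes of rounds }r-k,\dots,r-1\big).$$
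Here $j$'s actions are read from $p$, and $i$'s are independent with the distributions just described.

Summing the product over all values of the marks in the last $\ell$ positions gives at most 1. Conditioning on a good password at most doubles an expectation. Therefore, for large $k$,
$$E_p\sum_{s,r_0}q_{s,r_0}(p)\le2L(k+1)2^{-\lfloor\ell/n\rfloor}\le\eta^2.$$
By Markov's inequality, with probability $1-\eta$ the password is such that, after *every* history, the next stretch is correct with probability at most $\eta$.

Apply (H) to the stretches starting in each residue class modulo $k+2\ell$. W.h.p. at most $2\eta t+K$ correct stretches end by time $t$. After the first $k+2\ell$ rounds, every open round either immediately follows a correct stretch or is among the first $2\ell$ rounds of its run. Since $2\ell/(k-\ell)\le\eta$ for large $k$, (c) follows. ∎

```
Holdout(z, θ, Free):
  Draw a password, play P(z) for N rounds, and compute V̂.
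  If V̂ > θ + 2η, accept:
      run Learn until the monitor trips, then play Free forever.
  Otherwise:
      continue with P(z), and concede at level θ.
```

Figure 3: The Holdout algorithm. The parameter Free is any strategy.

Holdout is a learner for any forgiving class. Against a target, w.h.p. the estimate is accurate. Then either Holdout accepts and the monitor never trips, or $V_i(\tau)\le\theta+3\eta$ and Lemma 2(a) applies. Delays of length independent of $R$ do not affect this argument. Also, against any opponent, Holdout's lower average payoff is at least $\theta-\epsilon$ unless it concedes or reaches Free.

**Theorem 2** *Let $\mathcal T_1$ and $\mathcal T_2$ be any forgiving classes containing all reactive strategies of memory $k$. Then each player has a learner that holds its opponent $j$ to $u_j^*+\alpha$. These two learners form an $\alpha$-equilibrium paying within $\alpha$ of $u^*$.*

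*Proof.* Player $i$ takes $\theta=B_i-\Delta$, $w=f_j(\theta)$, and $z\in F$ with $z_i\ge\theta$ and $z_j=w$. It plays Holdout, with minimaxing as Free and with one extra step. If it accepts and $\hat V\le u_i^*+\epsilon/2$, it follows the cycle for $u^*$ for as long as the opponent does, and only then starts Learn. Against a target this step adds regret $\lesssim\epsilon t/2$, so the strategy is still a learner. The cycle pays $i$ at least $\theta$ on average.

While $i$ plays $P(z)$, (1) holds w.h.p. by Lemma 3(a). Indeed, open rounds have $\theta-z_i\le0=w-z_j$, and closed rounds satisfy (2). By Lemmas 2(b) and 3(b), $i$ concedes to a learner with probability at most $2\delta$. If it does not concede, then either $j$ is eventually minimaxed or $i$ averages at least $\theta-\epsilon$. Hence
$$U_j^+\le\max\{v_j,\ f_j(\theta-\epsilon)\}+2\delta\le u_j^*+\alpha/2.$$

When the two algorithms meet, Lemmas 1(a) and 3(b) place each estimate w.h.p. between $u_i^*-C\eta$ and $u_i^*+\epsilon/4+C\eta$. Since $u_i^*\ge\theta+\Delta$, both players accept after round $N$. They then follow the cycle for $u^*$ forever. ∎

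## 6 Opponents with Bounded Memory

We now return to the class $\mathcal M(k,\lambda)$ with nothing added. Here the difficulty described in Section 4 cannot be avoided. A teacher must be able to hold out even while the opponent dangles the payoff $m_i$ before it. By (2), this calls for offering the opponent more than $m_i-\kappa_i$. Accordingly, define
$$G_i=\max\{v_i,\ f_i(m_i-\kappa_i)\}.$$

We add an *exposure test* to Holdout. While playing $P(z)$, it switches to Free as soon as $o_t>3\eta t+K_1$, where we take $K_1\ge N$. By Lemma 3(c), w.h.p. no member of $\mathcal M(k,\lambda)$ fixed in advance triggers the test. So the algorithm remains a learner for this class.

**Theorem 3** *Let both target classes be $\mathcal M(k,\lambda)$. Assume that $m_1-m_2\ne\kappa_1$ or that $G=v$. Then:*

*(a) player $i$ has a learner that guarantees $G_i-\alpha$;*

*(b) player $j$ has a learner that holds $i$ to $G_i+\alpha$;*

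*(c) every $\alpha$-equilibrium pays each player at least $G_i-2\alpha$, and every $y\in F$ with $y\ge G$ is within $\alpha$ of the payoff of an $\alpha$-equilibrium.*

*Proof.* Until the exposure test fires, $o_t\lesssim0$. So if $\theta-z_j\le\kappa_i-\Delta$, then (2) and Lemma 3(a) give (1) with $w=z_j$, whatever the value of $z_i$. By Lemma 2(b), such a Holdout concedes to a learner with probability at most $2\delta$.

(a) If $G_i=v_i$, use Learn. Otherwise the assumption gives $m_i-\kappa_i<m_j$. Mix the maximizer defining $G_i$ with $j$'s best outcome. This yields $z\in F$ with $z_i\ge G_i-\alpha/2$ and with $g=z_j-(m_i-\kappa_i)>0$. The number $g$ depends only on the game and $\alpha$, so we may assume $\Delta\le g$.

Use Holdout with $\theta=m_i$, and let Free continue $P(z)$. This algorithm never accepts, so against a learner it plays $P(z)$ forever with probability at least $1-2\delta$. A closed round is worth at most $m_i-\kappa_i=z_j-g$ to $j$. Lemma 3 and $j$'s regret bound therefore give $g(t-o_t)\lesssim R+\epsilon t$. Except with probability $4\delta$, player $i$ thus averages at least $z_i-(\epsilon+C\eta)/g-C\eta$. This suffices when $\epsilon$ and $\delta$ are small.

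(b) Player $j$ uses Holdout, offering an outcome $z$ with $z_i=m_i$. It takes $\theta=m_i-\kappa_i-\Delta$ and uses minimaxing as Free. Since $\theta-z_i=\kappa_j-\Delta$, it concedes with probability at most $2\delta$. Otherwise, either $i$ is eventually minimaxed or $j$ averages at least $\theta-\epsilon$. Hence
$$U_i^+\le\max\{v_i,\ f_i(\theta-\epsilon)\}+2\delta\le G_i+\alpha/2.$$

(c) The first claim follows from (a). For the second, both players use the algorithms of (b), modified so that each can prove to the other that it is not a target.

A *sweep* recites every good password in turn. Each is recited long enough to fire the exposure test if it is the right one, which is possible because $3\eta<1$. The length of a sweep does not depend on $R$.

Since $\kappa_1=-\kappa_2$, we can label the players so that $m_1-\kappa_1\le m_2$. Choose rounds $N<M<M'$ that leave room for two sweeps, and make the following changes.

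- Player 1 plays its password strategy through round $M$ before deciding whether to accept. If it has reached Free by then, it sweeps during rounds $M+1,\dots,M'$.
- If player 2 accepts, it first sweeps until round $M$. It then resumes its password strategy until round $M'$, with the exposure test restarted. If the test does not fire, it proceeds to Learn under the monitor.
- A player that has reached Free by round $M'$ follows, from round $M'+1$, a fixed sequence of outcomes with limiting average $y$. It does so for as long as the opponent does. At all other times, apart from player 1's sweep, a player in Free minimaxes.

The delays do not depend on $R$, and Lemma 3(c) covers the restarted test. So both strategies are still learners. The argument for (b) also still applies, with the added possibility that play converges to $y$. A deviating learner thus earns at most $\max\{G_i,y_i\}+\alpha/2=y_i+\alpha/2$.

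If neither player deviates, w.h.p. player 2's estimate is at least $m_2-C\eta$. Its level $\theta$ is at most $m_2-\Delta$, so it accepts. Its sweep sends player 1 to Free, and player 1's sweep then sends player 2 to Free. They follow the sequence for $y$ forever. ∎

## 7 Discussion

Theorems 1 and 2 together characterize Raiffa's solution. Outside the corner case, it is the only payoff that is an equilibrium for all the target classes of Theorem 2. A designer who chooses among these classes can make the outcome unique, but cannot choose which outcome it is.

Raiffa's solution compares the two players' payoffs, which is often counted against it. Here the comparison is supplied by the regret allowances, since each player's losses are measured against what it is permitted to lose. When the allowances are equal and $B$ maximizes the sum of payoffs, $B_i=\frac12\big(\max(u_1+u_2)+\kappa_i\big)$. This is the cooperative-competitive value of [Kalai and Kalai, 2013].

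Theorem 3 explains why Compatibility had to be a separate criterion for the bounded-memory class. In the Prisoner's Dilemma with equal allowances, even the payoff of mutual defection is an equilibrium payoff among learners. The theorem also supports the design of Manipulator. Among all learners for this class, the best guarantee is attained by one that teaches first and learns only when its allowance runs out, or by one that does not teach at all.

## 8 Conclusions and Future Work

A requirement to learn limits how long an agent can insist, and so determines its bargaining power. For suitably enlarged target classes, this requirement alone yields an efficient value for a general-sum repeated game, outside the corner case. For bounded-memory targets it yields an explicit guarantee and a folk theorem above that guarantee. Several restrictions remain:

1. Choice of class: Theorem 1 concerns the stated enlargement, which depends on the game, the original classes and the tolerances. We do not claim that uniqueness survives further enlargement.
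2. Large allowances: $R$ must dominate the statistical cost of learning, which we have not optimized. The ratio of the allowances must be known.
3. High probability: Bounds on expected regret would let players gamble on how long to hold out, and may lead to different values.
4. Safe opponents: The guarantee of Theorem 1 is attained by a safe algorithm. The algorithms of Theorems 2 and 3 need not be safe, so those results may change if Safety is imposed on everyone.
5. Environment: We have treated only two players, known payoffs, observed actions and average reward.
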